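# Greedy Solvable Systems of Knapsacks: Cardinality Equivalents and Facets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take $m$ 0-1 knapsack constraints on $n$ items, with nonnegative coefficients, such that every item fits by itself. The system is greedy solvable if its feasible sets form a matroid. This can happen even when none of the constraints is greedy solvable alone.

We first prove that a greedy solvable system is equivalent to at most $2m^2-m+1$ cardinality constraints, whatever the value of $n$. For integer data these constraints can be found in polynomial time. The bound is attained for every $m$.

We then show that the convex hull of a greedy solvable system has at most $2^{O(\sqrt m\log m)}$ facets besides the bounds on the variables, and that $2^{\Omega(\sqrt m)}$ can occur. Deciding whether a system is greedy solvable is coNP-complete already for $m=2$.

KEYWORDS: multidimensional 0-1 knapsack, matroids, cardinality constraints, facets.

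## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$ and write $a(I)=\sum_{j\in I}a_j$. A *system of $m$ knapsacks*, $m\ge1$, has the family of feasible sets

$$\mathcal K=\{I\subseteq N:\ a^i(I)\le b_i,\ i=1,\dots,m\}.$$

The coefficients are nonnegative reals, or integers when running times are discussed. We assume throughout that every singleton is feasible, and we identify sets with their incidence vectors.

**Definition 1.1:** The system is *greedy solvable* if $\mathcal K$ is the family of independent sets of a matroid. Two systems are *equivalent* if they have the same feasible sets. A *cardinality constraint* has the form $|I\cap S|\le k$, with $S\subseteq N$ and $k$ an integer.

Amado & Barcia (1992) study the case $m=1$. They identify the knapsacks equivalent to one cardinality constraint, and then a chain of greedy solvable knapsacks lying between consecutive cardinality constraints. We ask how far from cardinality constraints a greedy solvable *system* can be: how many of them may be needed to replace $m$ knapsacks?

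The first example shows that, without the matroid property, the answer can be exponential in $n$. The second shows that knapsacks can form a matroid together without doing so separately.

**Example 1.2:** Consider $t\,x_0+x_1+\dots+x_{2t}\le 2t$. Each set $X=\{0\}\cup T$ with $|T|=t+1$ is minimally infeasible. If $X$ violates a valid constraint $|I\cap S|\le k$, then $X\subseteq S$. Since $S\setminus\{0\}$ is feasible, $|X|>k\ge|S|-1$, so $S=X$. Hence $\binom{2t}{t+1}$ cardinality constraints are needed.

**Example 1.3:** Consider

$$1111(x_1+x_2+x_3)+111(x_4+x_5+x_6)+11(x_7+x_8)+x_9+x_{10}\le2456,$$
$$1111(x_6+x_7+x_8)+111(x_9+x_{10}+x_1)+11(x_2+x_3)+x_4+x_5\le2456.$$

The first knapsack is not greedy solvable, since $\{1,2,4,5,7,9\}$ is maximal feasible while $\{2,4,5,6,7,8,9,10\}$ is feasible. By symmetry, neither is the second. Section 4 shows that the system is greedy solvable, and that it takes exactly seven cardinality constraints to replace it.

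Our main result is the following.

**Proposition 1.4:** *Every greedy solvable system of $m$ knapsacks is equivalent to a system of at most $2m^2-m+1$ cardinality constraints. For every $m\ge1$ there is a greedy solvable system of $m$ knapsacks on $5m$ items for which fewer do not suffice.*

The case $m=1$ is well understood. Wolsey (1975) characterized the knapsacks that are matroids, Giles & Kannan (1980) characterized the matroids that are knapsacks, and Cerdeira & Barcia (1995) gave a polynomial recognition algorithm. The value 2 for $m=1$ is not new. It can be read from the classification of weighted hierarchical games, see Gvozdeva, Hameed & Slinko (2013). Partida (2024) treats a different notion, in which an inequality need only separate the bases from the other sets of the same size.

For several inequalities, Freixas & Puente (2008) study how many are needed for a class of games which, after complementation, are the nested matroids. For general matroids the best bound we know of is $mn$ cardinality constraints. It follows from the Carathéodory argument of Kaibel & Weltge (2015) and the description of the matroid polytope by Edmonds (1970). Proposition 1.4 removes the dependence on $n$ and gives the exact value.

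Sections 2 and 3 prove the upper bound, and section 4 builds the extremal systems. Section 5 deals with facets, with identification, and with the number of inequalities needed to write a given matroid.

## 2. Cardinality equivalent systems

We use standard matroid terminology, see Oxley (2011), and write $r$ for rank and $\mathrm{cl}$ for closure. In this section $M$ is a loopless matroid on $N$.

**Definition 2.1:** A flat is *cyclic* if it is a union of circuits. It is *Hamiltonian* if it is the closure of one circuit, see Fife & Oxley (2017). We write $h(M)$ for the number of Hamiltonian flats.

Every Hamiltonian flat is cyclic. The *level sets* of a vector $a\ge0$ are the sets $\{j:a_j\ge t\}$, where $t$ runs over the positive entries of $a$. The next lemma comes from the usual analysis of the greedy algorithm.

**Lemma 2.2:** *Let $a\ge0$, and suppose that $a(I)\le b$ for every independent set $I$. If $C$ is a circuit with $a(C)>b$, then $\mathrm{cl}(C)=\mathrm{cl}(S)$ for some level set $S$ of $a$.*

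**Proof:** Let $S_1\subset\dots\subset S_s$ be the level sets. There are $\delta_k>0$ such that $a(I)=\sum_k\delta_k|I\cap S_k|$ for all $I$. Extend a basis of $S_1$ to a basis of $S_2$, and so on. The resulting independent set gives $b\ge\sum_k\delta_k\,r(S_k)$.

Therefore $|C\cap S_k|>r(S_k)$ for some $k$. The set $C\cap S_k$ is then dependent, so $C\subseteq S_k$. Moreover $r(S_k)\le|C|-1=r(C)$, so $\mathrm{cl}(S_k)=\mathrm{cl}(C)$. □

**Corollary 2.3:** *If $M$ is defined by $m$ knapsacks, its Hamiltonian flats can be covered by $m$ chains for inclusion.*

**Proof:** Every circuit violates one of the knapsacks, and the closures of the level sets of one knapsack form a chain. □

**Proposition 2.4:** *The constraints $|I\cap F|\le r(F)$, with $F$ Hamiltonian, define $M$. No system of fewer than $h(M)$ cardinality constraints does.*

**Proof:** Independent sets satisfy these constraints. A dependent set contains a circuit $C$, and so violates the constraint of $\mathrm{cl}(C)$.

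A cardinality constraint has at most one level set. By lemma 2.2, if it is valid for $M$, all the circuits that violate it have the same closure. Each Hamiltonian flat therefore needs a constraint of its own. □

## 3. A bound that does not depend on the number of items

It remains to bound the length of the chains in corollary 2.3. To allow an induction, we work with chains of arbitrary sets.

**Definition 3.1:** The *layers* of a chain $X_0\subseteq X_1\subseteq\dots\subseteq X_t$ in a matroid $M$ are the minors $(M|X_j)/X_{j-1}$, $j=1,\dots,t$. A layer is *active* if it has more than one basis.

The proof below finds a minor in which deleting two items makes one knapsack redundant and costs at most two active layers. Comparing the weights of two partitions of the same set, as we do there, is the classical summability argument for threshold functions, see Jeroslow (1975).

**Proposition 3.2:** *Let the independent sets of a matroid $M$ be the solutions of $m\ge0$ inequalities $a^i(I)\le b_i$ with nonnegative coefficients. Then every chain in $M$ has at most $2m$ active layers.*

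**Proof:** We use induction on $m$. If $m=0$, every set is independent and no layer is active. Let $m\ge1$, and take a chain $X_0\subseteq\dots\subseteq X_t$ with $L\ge1$ active layers.

We first reduce each active layer to a pair of items. Let $T_0$ be a basis of $X_0$. If layer $j$ is not active, let $T_j$ be its basis. If it is active, basis exchange gives two of its bases of the form $T_j\cup\{p\}$ and $T_j\cup\{q\}$ with $p\ne q$. Number these pairs $P_k=\{p_k,q_k\}$, $k=1,\dots,L$, in the order of their layers, and put

$$T=T_0\cup\dots\cup T_t,\qquad P=P_1\cup\dots\cup P_L,\qquad R=(M/T)|P.$$

A basis of $X_0$, together with one basis of each of the first $j$ layers, is a basis of $X_j$. It follows that $T$ is independent and that:

(a) every set with at most one item from each pair is independent in $R$;

(b) for each $k$, the set $\{p_1,\dots,p_k\}$ spans $P_1\cup\dots\cup P_k$ in $R$.

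The independent sets of $R$ are the sets $I\subseteq P$ with $a^i(I)\le b_i'$ for all $i$, where $b_i'=b_i-a^i(T)$.

We now remove one inequality. By (b), $P_1$ is dependent in $R$, so after renumbering we have $a^m(P_1)>b'_m$. By (a), $P$ is the union of two disjoint independent sets, so $a^m(P)\le2b'_m$. Subtracting gives

$$a^m(P\setminus P_1)<b'_m .$$

Hence $R'=R\setminus P_1$ is defined by the first $m-1$ inequalities.

Finally, consider in $R'$ the chain $Y_1=\emptyset$, $Y_k=P_2\cup\dots\cup P_k$ for $k=2,\dots,L$. By (a) and (b), neither item of $P_k$ is spanned by $Y_{k-1}$. Each of the $L-1$ layers is thus a loopless matroid on two items. It either has rank 1, and is active, or has rank 2.

The ranks of the layers add up to the rank of $Y_L$, which is at most $L$ by (b). So at most one layer has rank 2, and at least $L-2$ are active. By induction $L-2\le2(m-1)$, that is, $L\le 2m$. □

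**Corollary 3.3:** *In a greedy solvable system of $m$ knapsacks, a chain of nonempty cyclic flats has at most $2m$ members.*

**Proof:** Add the empty set, which is a cyclic flat, at the bottom of the chain. Let $X\subsetneq Y$ be consecutive members. The layer $(M|Y)/X$ is nonempty. It has no loop because $X$ is a flat, and no coloop because $Y$ is a union of circuits. A matroid with a single basis consists of loops and coloops, so the layer is active. Now apply proposition 3.2. □

Given a greedy solvable system, build a list $\mathcal L$ of flats as follows:

> $\mathcal L=\emptyset$
> **for** each $i=1,\dots,m$ and each level set $S$ of $a^i$ **do**
>   $F=\mathrm{cl}(S)$
>   **if** $r(F\setminus\{e\})=r(F)$ for all $e\in F$ **then** $\mathcal L=\mathcal L\cup\{F\}$
> **end do**

**Proposition 3.4:** *For a greedy solvable system of $m$ knapsacks, with matroid $M$, the following hold:*

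*(a) The system is equivalent to $|I\cap F|\le r(F)$, $F\in\mathcal L$.*

*(b) $h(M)\le|\mathcal L|\le2m^2-m+1$.*

*(c) For integer data, these constraints can be computed in polynomial time, with $m$ part of the input.*

**Proof:** The test in the procedure keeps exactly the cyclic flats. By lemma 2.2, $\mathcal L$ contains every Hamiltonian flat. Proposition 2.4 then gives (a), and the first inequality of (b) follows as well.

If $M$ has no circuit, $\mathcal L$ is empty. Otherwise let $Z$ be the union of all circuits, which is the largest cyclic flat. The flats contributed by one knapsack, together with $Z$, form a chain of nonempty cyclic flats. By corollary 3.3, at most $2m-1$ of them differ from $Z$. Hence $|\mathcal L|\le m(2m-1)+1$.

For (c), there are at most $mn$ level sets. Each requires $O(n)$ rank computations, and the greedy algorithm finds a rank with at most $n$ feasibility tests. □

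## 4. Systems that attain the bound

Equality in proposition 3.4 requires $m$ chains of length $2m$ that meet only at the top. We obtain them by starting at $m$ different places on a cycle.

Let $G$ be the graph with vertices $v_1,\dots,v_{2m}$, indices taken modulo $2m$, and the following $5m$ edges:

- for odd $i$, two edges from $v_i$ to $v_{i+1}$;
- for even $i$, one edge from $v_i$ to $v_{i+1}$ and two self-loops at $v_i$.

The directions serve only to name the edges. A self-loop counts as a cycle, and so does a pair of parallel edges.

Let $N$ be the edge set. Call $I\subseteq N$ independent if every component of $G-I$ contains a cycle, where $G-I$ keeps all the vertices. This defines a matroid $M$, the dual of the bicircular matroid of $G$, see Matthews (1977).

For odd $i$ and $1\le k\le2m$, let $U_{i,k}=\{v_i,\dots,v_{i+k-1}\}$, and let $F_{i,k}$ be the set of edges with at least one end in $U_{i,k}$. Put

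$$d_{i,k}(I)=|F_{i,k}\setminus I|-k .$$

**Lemma 4.1:** *(a) If $I$ is independent, then $d_{i,k}(I)\ge0$ for all $i$ and $k$.*

*(b) If $I$ is dependent, there are $i$ and $k$ such that $d_{i,k}(I)<0$ and $d_{i,l}(I)\le0$ for all $l<k$.*

**Proof:** In a connected graph that contains a cycle, one can assign distinct incident edges to all the vertices. This proves (a).

For (b), some component of $G-I$ is a tree. It must be a path $v_p,\dots,v_{p+s-1}$, $1\le s\le2m$, with one edge from each vertex to the next. For $l<s$, its first $l$ vertices meet at most $l$ edges of $G-I$. The whole path meets $s-1$ edges. If $p$ is odd, take $i=p$ and $k=s$.

If $p$ is even, take $i=p-1$. Both edges from $v_{p-1}$ to $v_p$ are in $I$, since the path starts at $v_p$. So $v_{p-1}$ meets at most one edge of $G-I$. For $l\le s$, the set $U_{i,l}$ consists of $v_{p-1}$ and the first $l-1$ vertices of the path, so $d_{i,l}(I)\le0$.

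If $s<2m$, then $d_{i,s+1}(I)\le1+(s-1)-(s+1)<0$, and we take $k=s+1$. If $s=2m$, then $G-I$ has $2m-1$ edges, so $d_{i,2m}(I)=-1$, and we take $k=2m$. □

**Proposition 4.2:** *With $\lambda=5m$, the matroid $M$ is defined by the $m$ knapsacks*

$$\sum_{k=1}^{2m}\lambda^{2m-k}\,|I\cap F_{i,k}|\ \le\ \sum_{k=1}^{2m}\lambda^{2m-k}\,(|F_{i,k}|-k),\qquad i=1,3,\dots,2m-1 .$$

**Proof:** Knapsack $i$ says that $\sum_k\lambda^{2m-k}d_{i,k}(I)\ge0$. Independent sets satisfy it by lemma 4.1(a).

Let $I$ be dependent, and take $i$ and $k$ from lemma 4.1(b). Every $d_{i,l}(I)$ is at most $\lambda-1$, so the sum is at most

$$-\lambda^{2m-k}+(\lambda-1)\sum_{l>k}\lambda^{2m-l}=-1 .$$

Thus $I$ violates knapsack $i$. □

**Proposition 4.3:** *The matroid $M$ is loopless, every $F_{i,k}$ is a Hamiltonian flat, and $h(M)=2m^2-m+1$.*

**Proof:** Fix $i$ and $k$, and write $F=F_{i,k}$. Let $H$ be the subgraph induced by the vertices outside $U_{i,k}$, so that its edge set is $N\setminus F$. If $H$ is nonempty, its vertices are $v_{i+k},\dots,v_{i-1}$, and the last index is even. Each vertex of $H$ therefore either carries two self-loops, or is joined by two edges to a vertex of $H$ that does. Consequently:

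(∗) after the deletion of at most one edge, every component of $H$ contains a cycle.

The same argument applies to $G$ itself, so $M$ is loopless.

Let $Q$ consist of the $k-1$ edges of a path $v_i,\dots,v_{i+k-1}$, and put $C=F\setminus Q$. The graph $G-C$ is the disjoint union of this path and $H$, so $C$ is dependent.

Putting back any $f\in C$ either creates a cycle on the vertices of the path or joins the path to $H$. By (∗), $C\setminus\{f\}$ is independent, and so is $(C\setminus\{f\})\cup\{e\}$ for every $e\notin F$. Hence $C$ is a circuit and $\mathrm{cl}(C)\subseteq F$. Lemma 4.1(a) gives $r(F)\le|F|-k=|C|-1$, so $F=\mathrm{cl}(C)$.

For $k<2m$, the graph $H$ is nonempty and each of its vertices meets one of its edges. So $F\ne N$, and $F$ determines $U_{i,k}$, hence $i$ and $k$. This gives $m(2m-1)$ distinct Hamiltonian flats. The flat $F_{i,2m}=N$ is one more, and by proposition 3.4 there are no others. □

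Propositions 2.4, 3.4, 4.2 and 4.3 together prove proposition 1.4. The chain $F_{1,1}\subset\dots\subset F_{1,2m}$ shows that corollary 3.3 is also sharp.

**Example 4.4:** For $m=1$ the construction gives $6(x_1+x_2+x_3)+x_4+x_5\le13$, which is the knapsack $\mathcal F_{2,2}$ in the chain of Amado & Barcia (1992).

For $m=2$ it gives example 1.3. The seven constraints allow at most 2, 4 and 5 items from $\{1,2,3\}$, $\{1,\dots,6\}$ and $\{1,\dots,8\}$ respectively, the same from the three sets obtained by adding 5 modulo 10, and at most 6 items in all.

**Corollary 4.5:** *The system of proposition 4.2 is not equivalent to any system of at most $m^2-m/2$ knapsacks that are each greedy solvable.*

**Proof:** By the case $m=1$ of proposition 3.4, each such knapsack can be replaced by at most two cardinality constraints. At least $2m^2-m+1$ are needed in all. □

## 5. Facets, identification and formulations

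The cardinality constraints of section 3 give the right 0-1 points, but in general they do not describe the convex hull. By Edmonds (1970), the facets of the convex hull of the independent sets of a loopless matroid are $x_j\ge0$ and $x(F)\le r(F)$, one for each nonempty connected flat $F$. Call a facet *nontrivial* if it comes from a flat with $|F|\ge2$.

We need two standard facts: any two items of a connected matroid lie on a common circuit, and the union of two intersecting circuits is connected.

**Proposition 5.1:** *Let $t$ be the largest integer with $\binom t2\le m$, so that $\sqrt{2m}-\frac12<t\le\sqrt{2m}+1$.*

*(a) The convex hull of a greedy solvable system of $m$ knapsacks has at most $(2m^2)^t$ nontrivial facets.*

*(b) For some greedy solvable system of $m$ knapsacks it has $2^t-t-1$ nontrivial facets.*

**Proof:** (a) Let $F$ be a connected flat with $|F|\ge2$, and fix $e\in F$. The circuits inside $F$ that contain $e$ cover $F$. Choose a minimal family $C_1,\dots,C_s$ of them whose union spans $F$. We claim that $s\le t$.

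Suppose that $s\ge2$. By minimality, each $C_i$ contains an item $e_i$ outside the closure of the union of the other circuits. For $i<j$ the set $C_i\cup C_j$ is connected, so it contains a circuit $D_{ij}$ through $e_i$ and $e_j$.

The flat $\mathrm{cl}(D_{ij})$ contains $e_l$ exactly when $l\in\{i,j\}$. These $\binom s2$ Hamiltonian flats are therefore pairwise incomparable. Corollary 2.3 gives $\binom s2\le m$, which proves the claim.

So $F$ is the closure of a union of $t$ Hamiltonian flats, repetitions allowed. By proposition 3.4 there are at most $2m^2$ choices for each of them.

(b) Take the forests of $K_{2,t}$, viewed as $t$ paths of length two with common ends. The cycles are the unions of two paths, so $\binom t2$ cardinality constraints define the matroid. Repeat one of them if necessary to reach $m$. The connected flats with at least two edges are the unions of at least two paths, and there are $2^t-t-1$ of them. □

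The procedure of section 3 assumes that the system is greedy solvable. For one knapsack this can be tested in polynomial time, see Cerdeira & Barcia (1995). That result does not extend to two knapsacks unless P = NP.

**Proposition 5.2:** *For each fixed $m\ge2$, deciding whether a system of $m$ knapsacks with integer data is greedy solvable is coNP-complete.*

**Proof:** Two feasible sets that violate the augmentation axiom certify a negative answer.

For hardness it is enough to treat $m=2$. Given positive integers $w_1,\dots,w_p$, $W$ and $k\ge2$, it is NP-complete to decide whether some $k$ of the $w_j$ add up to $W$, see Garey & Johnson (1979). Add a set $D$ of $k-1$ new items, each with $w_j=W+1$. Let $B=1+W+\sum_jw_j$, the sum including the new items, and consider

$$\sum_j(B+w_j)x_j\le kB+W,\qquad \sum_j(B-w_j)x_j\le kB-W .$$

All sets with fewer than $k$ items are feasible, and no set with more than $k$ items is. A $k$-set $I$ is feasible exactly when $w(I)=W$, and then it avoids $D$.

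If no such $k$-set exists, the system defines a uniform matroid. If one exists, then $D$ is a maximal feasible set with only $k-1$ items, so the system is not greedy solvable. □

Our results can also be read in the opposite direction, as lower bounds on the size of a formulation.

**Corollary 5.3:** *Let $M$ be a loopless matroid of rank $\rho$ with $h\ge1$ Hamiltonian flats, and let $w$ be the largest number of pairwise incomparable ones. Let $d$ be the least number of linear inequalities, with arbitrary real coefficients, whose 0-1 solutions are the independent sets of $M$. Then*

$$\max\{\,w,\ h/\rho,\ \sqrt{h/2}\,\}\ \le\ d\ \le\ h .$$

**Proof:** The upper bound is proposition 2.4.

Replacing the negative coefficients of a valid inequality by zero keeps it valid, because subsets of independent sets are independent. Every 0-1 point that violated the inequality still does. So $M$ is defined by $d$ knapsacks.

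Corollary 2.3 gives $w\le d$. It also gives $h\le\rho d$, since a chain has at most $\rho$ nonempty flats. Proposition 3.4 gives $h\le2d^2$. □

**Example 5.4:** For the forests of the complete graph $K_p$, the Hamiltonian flats are the edge sets of the complete subgraphs with at least three vertices. For $p\ge6$ we get $\binom p{\lfloor p/2\rfloor}\le d\le2^p$. The lower bound of Kaibel & Weltge (2015) for this set is of order $2^{p/2}$.

## 6. CONCLUSIONS

When $m$ knapsacks define a loopless matroid, their coefficients can be traded for at most $2m^2-m+1$ cardinality constraints, and this number is exact. Both that number and the number of nontrivial facets are bounded independently of the number of items.

Two questions remain open. Proposition 5.1 determines the logarithm of the largest number of nontrivial facets only up to a factor $\log m$, and we do not know whether $2^{O(\sqrt m)}$ is an upper bound. We also do not know whether the number of cardinality constraints stays bounded in terms of $m$ when the feasible sets form the intersection of two matroids.
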